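# Limits to Kutin's extensions of McDiarmid's inequality when the input is a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutin (2002) showed that McDiarmid's inequality for $m$ independent variables survives when one-coordinate differences are bounded only with high probability, in either a strong or a weak sense. McDiarmid's inequality also survives when the input is a rapidly mixing Markov chain. We show that these two relaxations cannot always be combined, and we locate the point of failure.

Consider finite-state chains with Dobrushin coefficient at most $\theta$, and resample coordinates from their conditional laws. The weak inequality holds, with constants depending on $\theta$, if and only if $\theta<1/2$. At $\theta=1/2$, a function whose resampling differences are almost surely at most $c$ can fluctuate on the scale $cm^{3/2}$ instead of $c\sqrt m$. At $\theta=2/3$ it can fluctuate on the scale $cm^2$. Both scales are the largest possible. The strong inequality holds for every $\theta<1$, but it fails for a four-state chain which contracts only after two steps.

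## 1 Introduction

How much independence does a concentration inequality need? Let $\Omega=\prod_{k=1}^m\Omega_k$ be a product of finite sets, and let $\xi$ be a random element of $\Omega$. Let $X\colon\Omega\to\mathbb R$, and write $\mu=\mathbf E(X(\xi))$. Two points of $\Omega$ are *neighbors* if they differ in one coordinate. We call $X$ *uniformly difference-bounded by* $c$ if its values at any two neighbors differ by at most $c$.

When the coordinates are independent, McDiarmid's inequality [8] concentrates such a function on the scale $c\sqrt m$. Motivated by algorithmic stability, Kutin [6] relaxed the hypothesis in two ways. We state his definitions in a form which allows dependence.

**Definition 1.1** The function $X$ is *strongly difference-bounded by* $(b,c,\delta)$ if it is uniformly difference-bounded by $b$, and there is a set $B\subset\Omega$ with $\Pr(\xi\in B)\le\delta$ such that $|X(\omega)-X(\omega')|\le c$ for every $\omega\notin B$ and every neighbor $\omega'$ of $\omega$.

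**Definition 1.2** Obtain $\xi^{(k)}$ from $\xi$ by redrawing the $k$th coordinate from its conditional law given the others. The function $X$ is *weakly difference-bounded by* $(b,c,\delta)$ if it is uniformly difference-bounded by $b$ and, for every $k$,
$$\Pr\left(|X(\xi)-X(\xi^{(k)})|>c\right)\le\delta .$$

The strong condition implies the weak one. For product measures these are Kutin's conditions.

**Theorem 1.3 (Kutin [6])** *Suppose that the coordinates are independent, and that $X$ is strongly or weakly difference-bounded by $(b,\lambda/m,e^{-Km})$. If $\tau>0$ is small enough in terms of $b,\lambda,K$, and $m$ is large enough in terms of $b,\lambda,K,\tau$, then*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{\tau^2m}{40\lambda^2}\right).$$

A second line of work, going back to Marton [7], keeps the uniform bound and gives up independence; see also Samson [13] and Kontorovich and Ramanan [5]. From now on $\xi$ is a Markov chain, not necessarily homogeneous, with transition probabilities $P(x,y)$.

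**Definition 1.4** The *$r$-step Dobrushin coefficient* $\theta_r$ is the largest total variation distance between $P^r(x,\cdot)$ and $P^r(x',\cdot)$, over all $k\le m-r$ and $x,x'\in\Omega_k$.

**Theorem 1.5 (Paulin [12, Corollary 2.11])** *If $\theta_r<1$ and $X$ is uniformly difference-bounded by $c$, then, for any $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{(1-\theta_r)^2\tau^2}{2rmc^2}\right).$$

One might expect Theorems 1.3 and 1.5 to have a common generalization. Our first result is that they do not, even when the exceptional event has probability zero.

**Theorem 1.6** *Let $c=c(m)>0$ satisfy $cm^{3/2}\to\infty$; for example, $c=\lambda/m$.*

1. *There is a stationary chain on three states with $\theta_1=1/2$, and there are functions $X\colon\Omega\to[-1,1]$ which are weakly difference-bounded by $(2,c,0)$, such that $\mu=0$ and $\Pr(|X|=1)\to1$.*
2. *There is a stationary chain on four states with $\theta_2=1/2$, and there are functions $X\colon\Omega\to[-1,1]$ which are strongly difference-bounded by $(2,c,0)$, such that $\mu=0$ and $\Pr(|X|=1)\to1$.*

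The next two theorems show that neither example can be given a smaller value of $\theta_1$. (The four-state chain has $\theta_1=1$.) None of the constants depends on the number of states.

**Theorem 1.7** *For every $\theta<1$ there are $C,\eta>0$, depending only on $\theta$, with the following property. If $\theta_1\le\theta$ and $X$ is strongly difference-bounded by $(b,c,\delta)$, then, for any $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{\tau^2}{Cmc^2}\right)+\frac{Cmb\,\delta^{\eta}}{\tau}.$$

**Theorem 1.8** *Suppose that $\theta_1\le\theta\le1/2$, and let $\Lambda=\sum_{i=0}^{m-1}(2\theta)^i$. If $X$ is weakly difference-bounded by $(b,c,\delta)$, then, for any $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{\tau^2}{8mc^2\Lambda^2}\right)+\frac{8m^2b\,\delta}{\tau}.$$

When $c=0$, the exponential terms are read as $0$. For $\theta<1/2$ we have $\Lambda\le1/(1-2\theta)$. For $\theta=1/2$ we have $\Lambda=m$, so the scale $cm^{3/2}$ in Part 1 of Theorem 1.6 is best possible.

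**Corollary 1.9** *Fix $b,\lambda,K>0$ and $\theta<1$, and consider chains with $\theta_1\le\theta$. A bound*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{\tau^2m}{C\lambda^2}\right),\qquad 0<\tau\le\tau_0,\quad m\ge m_0,$$
*with $C=C(\theta)$ and with $\tau_0>0$ and $m_0$ depending only on $\theta,b,\lambda,K$, holds for all functions strongly difference-bounded by $(b,\lambda/m,e^{-Km})$. For weakly difference-bounded functions, such a bound holds if and only if $\theta<1/2$.*

Further above the threshold, the failure is more severe. It then reaches the case $\lambda=0$, which Kutin treats separately [6, Section 5].

**Theorem 1.10** *For each $r\in\{1,2\}$ there is a chain, started from a fixed state, with at most $15$ states at each time and with $\theta_r\le2/3$, for which the following hold. Read "difference-bounded" in the weak sense when $r=1$, and in the strong sense when $r=2$.*

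1. *For large $m$, some $X$ is difference-bounded by $(2,0,e^{-m/20})$ and takes each of the values $-1,0,1$ with probability tending to $1/3$.*
2. *If $cm^2\to\infty$, some $X\colon\Omega\to[-1,1]$ is difference-bounded by $(2,c,0)$ and has $\mu=0$ and $\Pr(|X|=1)\ge2/3-o(1)$.*

**Remark 1.11** Let $\delta=0$, and consider weakly difference-bounded functions of chains with $\theta_1\le\theta$. Together with Proposition 6.1, our results give the worst-case scale of fluctuation in three regimes:

| Coefficient | $\theta<1/2$ | $\theta=1/2$ | $2/3\le\theta<1$ |
|---|---|---|---|
| Scale | $cm^{1/2}$ | $cm^{3/2}$ | $cm^2$ |

We do not determine the scale for $1/2<\theta<2/3$.

**Remark 1.12** Conditional resampling matters in Definition 1.2, because it compares only trajectories which can occur. One could instead draw the new coordinate independently from its marginal law. If every state has marginal probability at least $p$, that condition implies strong difference-boundedness by $(b,c,m\delta/p)$, and Theorem 1.7 applies.

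We know of no earlier bound for Markov chains under either of Kutin's hypotheses. The nearest results assume more than a bound on one-coordinate differences. Warnke's inequality for dependent variables [14] assumes measure-preserving bijections between conditioned spaces which usually move $X$ only slightly, or else a bound on conditional expectations. Combes's inequality for metric probability spaces [2] assumes a Lipschitz bound for all pairs of good points. Kontorovich [4] allows mixing processes and unbounded metrics, but his functions are Lipschitz everywhere.

The ingredients of our examples come from the study of Glauber dynamics and reconfiguration. Up to relabeling, the three-state chain is a uniform proper $3$-coloring of a path. Dyer, Goldberg, and Jerrum [3] used a weighted sum of its increments to show that it mixes more slowly under single-site updates than colorings with $q\ge4$ colors. Since $q$-colorings have $\theta_1=1/(q-1)$, their two cases lie on opposite sides of our threshold. Wrochna [15] showed that homotopy constrains single-vertex changes in homomorphisms to square-free graphs, and Theorem 1.10 rests on the same principle. What we add is that these obstructions occur in contracting chains, that no obstruction occurs below $1/2$, and that the strong hypothesis removes every obstruction when $\theta_1<1$.

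Section 2 collects the lemmas we need. We prove Theorem 1.6 in Section 3, Theorem 1.7 in Section 4, and Theorem 1.8 and Corollary 1.9 in Section 5. Theorem 1.10 is proved in Section 6. Section 7 lists some open questions.

## 2 Preliminaries

### 2.1 Paths

We add a fixed initial state $\xi_0=o$, so that $\Omega_0=\{o\}$ and $P(o,\cdot)$ is the law of $\xi_1$. The elements of $\Omega_k$ are the states at *level* $k$.

A *path* is a sequence of states at consecutive levels, and juxtaposition denotes concatenation. We write $P(\beta)$ for the product of the transition probabilities along a path $\beta$. The path is *possible* if $P(\beta)>0$. A *prefix* is a possible path starting at $o$. We identify $\omega\in\Omega$ with the *trajectory* $o\,\omega$.

**Note 2.1** Suppose that $\theta_1\le\theta<1$, and put $\alpha=1-\theta$. For states $x,x'$ at the same level, the measure $\min\{P(x,\cdot),P(x',\cdot)\}$ has mass at least $\alpha$. Let $Q(x,x';\cdot)$ be its normalization. Then
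$$Q(x,x';\cdot)\le\alpha^{-1}P(x,\cdot),\qquad Q(x,x';\cdot)\le\alpha^{-1}P(x',\cdot).\tag{1}$$
The law $\pi_k$ of $\xi_k$ is a mixture of the measures $P(x,\cdot)$ with $x\in\Omega_{k-1}$. Hence it is within total variation distance $\theta$ of each of them.

In our examples, it will be enough to define $X$ on possible trajectories.

**Lemma 2.2** *Let $G$ be a set of possible trajectories with $\Pr(\xi\notin G)\le\delta$. Let $X$ map the possible trajectories to $[-1,1]$. Suppose that $|X(\omega)-X(\omega')|\le c$ whenever $\omega\in G$, $\omega'$ is possible, and the two differ in at most $r$ coordinates. Then $X$ has an extension $\Omega\to[-1,1]$ which is weakly difference-bounded by $(2,c,\delta)$ if $r=1$, and strongly difference-bounded by $(2,c,\delta)$ if $r=2$.*

**Proof:** If an impossible trajectory has a neighbor in $G$, give it the value of one such neighbor. Otherwise give it the value $0$. The claim for $r=1$ holds because $\xi^{(k)}$ is almost surely possible.

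For $r=2$, take $B=\Omega\setminus G$. A neighbor of $\omega\in G$ is either possible, or carries the value of a point of $G$ which differs from $\omega$ in at most two coordinates. ■

### 2.2 Martingales

For a prefix $\gamma$ ending at level $k$, let $h(\gamma)=\mathbf E(X\mid\xi_{\le k}=\gamma)$.

**Lemma 2.3** *Let $D\ge0$, and let $\rho$ be a nonnegative function on prefixes. Suppose that, whenever $\gamma x$ and $\gamma x'$ are prefixes,*
$$|h(\gamma x)-h(\gamma x')|\le D+\rho(\gamma x)+\rho(\gamma x').$$
*Then, for any $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{\tau^2}{2mD^2}\right)+\frac4\tau\sum_{k=1}^m\mathbf E\,\rho(\xi_{\le k}).$$

**Proof:** Fix $\gamma$. The intervals with center $h(\gamma x)$ and radius $\rho(\gamma x)+D/2$ intersect pairwise, so they have a common point. Let $I(\gamma)$ be the interval of length $D$ centered there, and let $\tilde h(\gamma x)$ be the point of $I(\gamma)$ nearest to $h(\gamma x)$. Then $|h-\tilde h|\le\rho$.

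Put $Y_k=\tilde h(\xi_{\le k})-\mathbf E(\tilde h(\xi_{\le k})\mid\xi_{<k})$. These are martingale differences with conditional range at most $D$. The Hoeffding–Azuma inequality in its range form [9] gives $\Pr(|\sum_kY_k|\ge u)\le2\exp(-2u^2/(mD^2))$, and we take $u=\tau/2$.

Since $X-\mu$ is the sum of the martingale differences of $h$,
$$\mathbf E\Big|X-\mu-\sum_kY_k\Big|\le2\sum_k\mathbf E\,\rho(\xi_{\le k}).$$
Markov's inequality at level $\tau/2$ finishes the proof. ■

### 2.3 Grids

A *layered graph* is a directed graph whose vertices are divided into layers $0,1,2,\ldots$, with each edge leading from one layer to the next. It is *confluent* if any two vertices in the same non-final layer, equal or not, have a common successor. When $\theta_1<1$, the transitions of positive probability form a confluent graph.

Take two paths leaving a vertex $u$ of a confluent graph. Set $g(0,0)=u$, write the first path along the axis $g(i,0)$, and write the second along the axis $g(0,j)$. For $i,j\ge1$, choose $g(i,j)$ to be a common successor of $g(i-1,j)$ and $g(i,j-1)$. We call $g$ a *grid*.

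A *staircase* is a lattice path from $(0,0)$ with steps right and up. Reading $g$ along a staircase gives a path in the graph. Exchanging two consecutive steps of a staircase changes at most one vertex of that path, and not the last one.

**Lemma 2.4** *One can pass from the staircase with $T$ steps right to the staircase with $T$ steps up by a fixed sequence of $T(T+1)/2$ operations. Of these, $T$ change the direction of the last step, and the others exchange two consecutive steps.*

**Proof:** Turn the last step from right to up, and move it to the front past all the remaining right steps. Repeat this $T$ times. ■

## 3 Walks on a cycle

Fix $r\in\{1,2\}$ and $m\ge3$, and let each $\Omega_k$ be $\mathbb Z/(r+2)\mathbb Z$. Let $\xi_1$ be uniform, and let $\xi_{k+1}=\xi_k+\sigma_k$, where the $\sigma_k$ are independent and uniform on $\{0,1\}$. This chain is stationary.

For $r=1$, distinct rows of $P$ overlap in mass $1/2$, so $\theta_1=1/2$. For $r=2$, the rows of $P^2$ are the cyclic shifts of $(\frac14,\frac12,\frac14,0)$, so $\theta_2=1/2$.

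A possible trajectory determines its steps $\sigma_k$. With $a_k=\min\{k,m-k\}$, define
$$S=\sum_{k=1}^{m-1}a_k(2\sigma_k-1).$$

**Lemma 3.1** *If two possible trajectories differ in at most $r$ coordinates, their values of $S$ differ by at most $6$.*

**Proof:** Divide the differing coordinates into maximal runs. A run $i,\ldots,j$ of length $\ell$ affects only the steps with indices from $i-1$ to $j$, and distinct runs affect disjoint sets of steps.

Suppose first that $1<i$ and $j<m$. The two sums $\sigma_{i-1}+\cdots+\sigma_j$ are congruent modulo $r+2$, and both lie between $0$ and $r+1$. They are therefore equal. So we may subtract $a_{i-1}$ from the affected weights without altering the difference in $S$. The new weights are at most $0,1,\ldots,\ell$ in absolute value.

If instead the run contains coordinate $1$ or coordinate $m$, the affected weights are already at most $1,\ldots,\ell$, in some order. In either case the run contributes at most $\ell(\ell+1)$. The total is at most $r(r+1)\le6$. ■

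**Proof of Theorem 1.6:** On possible trajectories, let $X$ be $cS/6$ truncated to $[-1,1]$. Apply Lemmas 3.1 and 2.2, with $G$ the set of all possible trajectories. This gives the stated difference bounds.

The variable $S$ is symmetric, so $\mu=0$. It is a sum of independent signs with weights at most $m/2$, and its variance is asymptotic to $m^3/12$. By the central limit theorem, $S/\sqrt{m^3/12}$ converges in law to a standard Gaussian. Since $6/c=o(m^{3/2})$, we get $\Pr(|X|=1)=\Pr(|S|\ge6/c)\to1$. ■

## 4 Strongly difference-bounded functions

The strong hypothesis controls changes of two coordinates. If $\omega,\omega'\notin B$ differ in at most two coordinates, some point of $\Omega$ is within one change of each. That point need not be possible, but it shows that
$$|X(\omega)-X(\omega')|\le2c.\tag{2}$$

To prove Theorem 1.7, we join two coupled trajectories by a short sequence of such changes, while keeping every intermediate trajectory unlikely to lie in $B$. Throughout this section, $\theta_1\le\theta$ and $\alpha=1-\theta$, and we may assume $\theta>0$.

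### 4.1 Two-vertex changes in a confluent graph

For paths in a layered graph with the same first and last vertices, write $\gamma\sim\gamma'$ if they are joined by a sequence of such paths in which each step changes at most two vertices. The next lemma rules out an invariant like the winding number behind Section 3. The first part of its proof is the common-multiple argument going back to Ore [11].

**Lemma 4.1** *In a confluent graph with infinitely many layers, any two paths $\gamma,\gamma'$ with the same first and last vertices have a common continuation $\beta$ such that $\gamma\beta\sim\gamma'\beta$.*

**Proof:** Write $\gamma\approx\gamma'$ when such a $\beta$ exists. Let $\beta_1$ be any other continuation. A rectangular grid on $\beta$ and $\beta_1$, rooted at the common last vertex, supplies $\beta'$ and $\beta_1'$ with
$$\gamma\beta_1\beta'\sim\gamma\beta\beta_1'\sim\gamma'\beta\beta_1'\sim\gamma'\beta_1\beta'.$$
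Thus $\gamma\approx\gamma'$ implies $\gamma\beta_1\approx\gamma'\beta_1$. The converse is immediate. It also follows that $\approx$ is transitive: if $\gamma\beta\sim\gamma'\beta$ and $\gamma'\approx\gamma''$, then $\gamma'\beta\approx\gamma''\beta$, and one more continuation serves both pairs.

Now consider paths with the same first vertex and the same length. Write $\gamma\asymp\gamma'$ if $\gamma s\approx\gamma's$ for some common successor $s$ of their last vertices. We claim that $\asymp$ is transitive.

Suppose that $\gamma_1p\approx\gamma_2p$ and $\gamma_2q\approx\gamma_3q$. Let $s$ be a common successor of the last vertices of $\gamma_1$ and $\gamma_3$. Choose common successors $p'$ of $p$ and $s$, then $q'$ of $q$ and $s$, and then $u$ of $p'$ and $q'$. We have
$$\gamma_1sp'u\sim\gamma_1pp'u\approx\gamma_2pp'u\sim\gamma_2qq'u\approx\gamma_3qq'u\sim\gamma_3sq'u\sim\gamma_3sp'u.$$
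Hence $\gamma_1s\approx\gamma_3s$, which proves the claim. The step from $pp'$ to $qq'$ is the only place where we change two vertices at once.

Next, any two paths with the same first vertex and length are related by $\asymp$. This is clear for a single vertex. For the inductive step, suppose that $\gamma s\approx\gamma's$, and let $\gamma x$ and $\gamma'x'$ be paths. Then
$$\gamma x\asymp\gamma s\asymp\gamma's\asymp\gamma'x',$$
where each outer relation needs only a one-vertex change.

Finally, if $\gamma$ and $\gamma'$ also have the same last vertex, then $\gamma s\approx\gamma's$ gives $\gamma\approx\gamma'$. ■

We apply the lemma to one fixed graph. Choose $n$ with $\theta^n\le\alpha^2/8$. Let $F$ have layer $0$ equal to $\{1,\ldots,n\}$. Each later layer consists of the one- and two-element subsets of the previous layer, with an edge from each element to each subset containing it. This graph is confluent, and its layers are finite.

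**Corollary 4.2** *There is a vertex $v$ of $F$, and there are paths $\kappa_i$ from $i$ to $v$ and $\kappa_{ij}=\kappa_{ji}$ from $\{i,j\}$ to $v$, such that $\kappa_i\sim i\,\kappa_{ij}$ for all $i,j\le n$.*

**Proof:** By repeated use of confluence, all the vertices of layer $1$ have a common descendant. Choose paths $\kappa_{ij}$ to it, and put $\kappa_i=i\,\kappa_{ii}$. For each ordered pair $(i,j)$ in turn, apply Lemma 4.1 to $\kappa_i$ and $i\,\kappa_{ij}$, and append the resulting continuation to all the paths. Appending preserves the relations already obtained. ■

Let $N$ be the layer of $v$, and let $M$ be the number of paths in $F$ from layer $0$ to $v$. Both depend only on $\theta$. Put
$$L=N+2,\qquad C_0=8M\alpha^{-N-2}.$$

### 4.2 Junctions

We next place a random copy of $F$ inside the chain. It will merge all incoming trajectories, and it will let us alter the state at which a trajectory enters.

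**Lemma 4.3** *Let $1\le t\le m-L$. There is a random* junction *at level $t$, consisting of a* route *$R(x)$ for each $x\in\Omega_t$ and a* switch *for each $w\in\Omega_{t-1}$ and $x,x'\in\Omega_t$, with the following properties.*

1. *The route $R(x)$ is a path from $x$ to level $t+L$, and all routes end at the same state.*
2. *For every path $\beta$ from $x$ to level $t+L$, we have $\Pr(R(x)=\beta)\le C_0P(\beta)$.*
3. *The switch for $(w,x,x')$ leads from $wR(x)$ to $wR(x')$ in at most $C_0$ steps. Each step changes at most two states, and leaves the first and last states fixed.*
4. *For every $u\in\Omega_t$ and every path $\beta$ from $u$ to level $t+L$,*
$$\Pr(w\beta\text{ occurs in this switch})\le C_0\big(P(w,u)+\mathbf 1_{u=x}+\mathbf 1_{u=x'}\big)P(\beta).$$

**Proof:** *Labeling $F$.* Draw $z_1,\ldots,z_n$ from $\pi_{t+2}$ and $U_1,\ldots,U_n$ uniformly from $(0,1]$, all independently. Label the vertices of $F$ by states, one layer at a time, through layer $N$. Set $\phi(i)=z_i$, and draw the label $\phi(\{p,q\})$ from $Q(\phi(p),\phi(q);\cdot)$.

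Say that $y\in\Omega_{t+1}$ *accepts* $i$ if $U_i\pi_{t+2}(z_i)\le P(y,z_i)$. Then
$$\Pr(y\text{ accepts }i,\ z_i=z)=\min\{\pi_{t+2}(z),P(y,z)\}.\tag{3}$$
By Note 2.1, $y$ accepts each $i$ with probability at least $\alpha$, independently over $i$. Let $A$ be the set of states which accept some index. The expectation of $\pi_{t+1}(A^c)$ is at most $\theta^n\le\alpha^2/8$, so the event
$$\pi_{t+1}(A^c)\le\alpha^2/4\tag{4}$$
has probability at least $1/2$. Condition on this event, and let $\Gamma$ denote all the choices made so far.

A *tail of $y$* is a path $y\,\phi(\kappa)$, where $\kappa$ is a path in $F$ to $v$ from an index accepted by $y$. There are at most $M$ choices of $\kappa$. By (1) and (3), and allowing a factor $2$ for the conditioning, every path $\beta$ from $y$ to level $t+L$ satisfies
$$\Pr(\beta\text{ is a tail of }y)\le2M\alpha^{-N}P(\beta).\tag{5}$$
For $y\in A$, let $i(y)$ be the least index it accepts, and let $\kappa(y)$ be the tail $y\,\phi(\kappa_{i(y)})$.

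*Exchanging tails.* Let $u\in\Omega_t$ and $y,y'\in A$, and put $i=i(y)$ and $j=i(y')$. By Corollary 4.2, we can pass from $u\,\kappa(y)$ to $u\,y\,z_i\,\phi(\kappa_{ij})$ in fewer than $M$ steps, since no path of $F$ need be repeated. One step replaces $y\,z_i$ by $y'z_j$. Fewer than $M$ further steps lead to $u\,\kappa(y')$. This *exchange* takes at most $2M$ steps, and every path in it is $u$ followed by a tail of $y$ or of $y'$.

*Routes.* By (4) and Note 2.1, $P(x,A)\ge\alpha-\alpha^2/4\ge\alpha/2$ for every $x\in\Omega_t$. Given $\Gamma$, draw $y(x)$ from $P(x,\cdot)$ conditioned on $A$, and set $R(x)=x\,\kappa(y(x))$. Every route ends at $\phi(v)$. The conditional law of $y(x)$ is at most $2\alpha^{-1}P(x,\cdot)$, whatever $\Gamma$ is. Together with (5), this proves Parts 1 and 2.

*Switches.* Fix $w,x,x'$. Draw $x''$ from the normalization of $\min\{P(w,\cdot),\pi_t\}$. Then draw $y_1$ from $Q(x,x'';\cdot)$ and $y_2$ from $Q(x',x'';\cdot)$. The law of each $y_j$ is at most $\alpha^{-2}\pi_{t+1}$. By (4), both lie in $A$ with probability at least $1/2$. Given $\Gamma$, we condition the triple $(x'',y_1,y_2)$ on this event.

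The switch is
$$w\,x\,\kappa(y(x))\to w\,x\,\kappa(y_1)\to w\,x''\kappa(y_1)\to w\,x''\kappa(y_2)\to w\,x'\kappa(y_2)\to w\,x'\kappa(y(x')).$$
The first, third, and fifth arrows are exchanges, and the other two change one state. There are at most $6M+2\le C_0$ steps, which proves Part 3.

Every path in the switch is $wu$ followed by a tail of $y$, where $(u,y)$ is one of the six pairs
$$(x,y(x)),\quad(x,y_1),\quad(x'',y_1),\quad(x'',y_2),\quad(x',y_2),\quad(x',y(x')).$$
Given $\Gamma$, the probability that a specified $(u,y)$ is among these pairs is, by (1), at most
$$4\alpha^{-2}\big(P(w,u)+\mathbf 1_{u=x}+\mathbf 1_{u=x'}\big)P(u,y).$$
This bound does not depend on $\Gamma$. Multiplying it by (5) proves Part 4. ■

### 4.3 The concentration bound

We insert junctions into the chain by the splitting technique of Nummelin [10] and Athreya and Ney [1].

**Proof of Theorem 1.7:** Fix prefixes $\gamma x$ and $\gamma x'$ ending at level $k$.

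*The coupling.* We construct trajectories $Z$ and $Z'$ extending these prefixes. Cut the levels from $k$ onward into blocks of $L$ transitions, with a shorter remainder at the end. Give each full block an independent junction, and an independent coin which shows heads with probability $\epsilon=1/(2C_0)$.

Suppose that a trajectory enters a block at state $u$. On tails, it follows a fresh random path with law
$$\frac{P(\beta)-\epsilon\Pr(R(u)=\beta)}{1-\epsilon},$$
which is a probability distribution by Part 2 of Lemma 4.3. On heads, it follows $R(u)$. After the first head, $Z$ and $Z'$ are at the same state, and they finish with one common, fresh run of the chain. If there is no head, each finishes the remainder according to $P$. In every block the mixture of the two options has law $P$, so $Z$ and $Z'$ have the laws of $\xi$ given $\gamma x$ and $\gamma x'$.

Let $t$ be the level at which the first block with a head begins, or let $t=m$ if there is none. Put $T=t-k+1$. For constants $C_1,a>0$ depending only on $\theta$,
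$$\Pr(T=s)\le(1-\epsilon)^{\lfloor(s-1)/L\rfloor}\le C_1e^{-as}.\tag{6}$$

*Joining $Z$ to $Z'$.* Build a triangular grid $g(i,j)$, for $i+j\le T$, whose axes are $Z$ and $Z'$ from level $k-1$ to level $t$. Fill it one diagonal at a time, drawing $g(i,j)$ from $Q(g(i-1,j),g(i,j-1);\cdot)$.

Each staircase in Lemma 2.4 extends $\gamma$ to level $t$. If $t<m$, complete it to a trajectory by following the route from its last state, and then the common final run. An exchange of two steps changes at most one coordinate of the completed trajectory. A change of the last step is carried out by the appropriate switch if $t<m$, and is a one-coordinate change if $t=m$.

This joins $Z$ to $Z'$ in at most $C_0T^2$ steps, each changing at most two coordinates. Let $\mathcal F$ be the event that some trajectory in this sequence lies in $B$. Outside $\mathcal F$ we apply (2) to each step. On $\mathcal F$ we use the fact that $Z$ and $Z'$ differ in at most $T+L$ coordinates. Hence
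$$|h(\gamma x)-h(\gamma x')|\le2cC_0\,\mathbf E(T^2)+b\,\mathbf E\big((T+L)\mathbf 1_{\mathcal F}\big).\tag{7}$$

*The probability of meeting $B$.* Now let $\gamma$ have the law of $\xi_{<k}$, and let $x,x'$ be independent next states. Then $Z$ and $Z'$ each have the law of $\xi$.

Fix $s$ and a staircase with at most $s$ steps. On the event $T=s$, let $W$ be the extension of $\gamma$ read along that staircase. It begins as an initial segment of $Z$ or $Z'$, and once it leaves the axis it never returns. By (1), each later state has conditional law at most $\alpha^{-1}$ times the transition law from its predecessor in $W$. Thus, for every path $\beta$ from $o$,
$$\Pr(T=s,\ W=\beta)\le\alpha^{-s}P(\beta).\tag{8}$$

When $t<m$, the junction at level $t$ is independent of the coins, of $\gamma$, and of the grid, and the final run is a fresh chain. By (8) and Part 2 of Lemma 4.3, the probability that $T=s$ and a specified staircase is completed to $\omega$ is at most $C_0\alpha^{-s}P(\omega)$. This also holds when $t=m$.

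For a specified switch we use Part 4. We apply (8) to the two staircases being switched, and to their common part through level $t-1$. The probability that $T=s$ and $\omega$ occurs in the completed switch is then at most $3C_0\alpha^{-s}P(\omega)$.

There are at most $2s^2$ staircases and $s$ switches. Summing over them and over $\omega\in B$ gives
$$\Pr(\mathcal F,\ T=s)\le5C_0s^2\alpha^{-s}\delta.$$
Choose $\eta\in(0,1)$ with $(1-\eta)a>\eta\ln(1/\alpha)$. Taking a weighted geometric mean of this bound and (6),
$$\mathbf E\big((T+L)\mathbf 1_{\mathcal F}\big)\le\sum_{s\ge1}(s+L)\big(C_1e^{-as}\big)^{1-\eta}\big(5C_0s^2\alpha^{-s}\delta\big)^{\eta}\le C_2\delta^\eta,$$
where $C_2$ depends only on $\theta$.

*Conclusion.* Let $\rho(\gamma x)$ be the last term of (7), averaged over $x'$. By (6) and (7), $|h(\gamma x)-h(\gamma)|\le C_3c+\rho(\gamma x)$ for a constant $C_3$ depending only on $\theta$. We have just shown that $\mathbf E\,\rho(\xi_{\le k})\le C_2b\delta^\eta$ for every $k$. Lemma 2.3, with $D=2C_3c$, proves the theorem. ■

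## 5 Weakly difference-bounded functions

Here we may change only one coordinate at a time. To change $x$ into $x'$, we first steer the next state into the overlap of $P(x,\cdot)$ and $P(x',\cdot)$. Afterward we must restore its law. Each of these two corrections is needed with probability at most $\theta$, which is the source of the factor $2\theta$.

**Proof of Theorem 1.8:** On possible trajectories, let $\bar X_k$ be the conditional expectation of $X$ given all coordinates but the $k$th, and let
$$e_k=\max\{|X-\bar X_k|-c,\ 0\}.$$
By Jensen's inequality and Definition 1.2, $\mathbf E(e_k)\le b\delta$. If possible trajectories $\omega,\omega'$ differ only in coordinate $k$, then $\bar X_k(\omega)=\bar X_k(\omega')$, so
$$|X(\omega)-X(\omega')|\le2c+e_k(\omega)+e_k(\omega').\tag{9}$$

For a prefix $\beta$ ending at level $k$, define
$$\rho(\beta)=2\,\mathbf E\Big(\sum_{j\ge k}e_j\ \Big|\ \xi_{\le k}=\beta\Big),\qquad D_k=2c\sum_{i=0}^{m-k}(2\theta)^i.$$
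We claim that, for prefixes $\gamma x$ and $\gamma x'$ ending at level $k$,
$$|h(\gamma x)-h(\gamma x')|\le D_k+\rho(\gamma x)+\rho(\gamma x').\tag{10}$$
For $k=m$ this follows from (9). Suppose that it holds at level $k+1$.

Let $\vartheta\le\theta$ be the total variation distance between $P(x,\cdot)$ and $P(x',\cdot)$, and let $\nu=Q(x,x';\cdot)$. Write
$$P(x,\cdot)=(1-\vartheta)\nu+\vartheta\chi,$$
where $\chi$ is a probability measure. (Take $\chi=\nu$ if $\vartheta=0$.) Since $\vartheta\le1/2$, we have the pointwise bound $\vartheta(\chi+\nu)\le P(x,\cdot)$. The inductive hypothesis gives
$$\begin{aligned}
\Big|h(\gamma x)-\sum_y\nu(y)h(\gamma xy)\Big|
&=\vartheta\,\Big|\sum_{y,y'}\chi(y)\nu(y')\big(h(\gamma xy)-h(\gamma xy')\big)\Big|\\
&\le\theta D_{k+1}+\sum_yP(x,y)\rho(\gamma xy).
\end{aligned}\tag{11}$$
The same estimate holds with $x'$ in place of $x$.

For $y$ in the support of $\nu$, both $\gamma xy$ and $\gamma x'y$ are prefixes, and their continuations have the same law. We average (9) over a common continuation, and use (1) with $\alpha=1/2$. This gives
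$$\sum_y\nu(y)\,|h(\gamma xy)-h(\gamma x'y)|\le2c+2\,\mathbf E(e_k\mid\gamma x)+2\,\mathbf E(e_k\mid\gamma x').\tag{12}$$
Add (12) to the two instances of (11). Since
$$D_k=2c+2\theta D_{k+1},\qquad\rho(\gamma x)=2\,\mathbf E(e_k\mid\gamma x)+\sum_yP(x,y)\rho(\gamma xy),$$
we obtain (10).

Finally, $D_k\le2c\Lambda$ for every $k$, and $\sum_k\mathbf E\,\rho(\xi_{\le k})\le m(m+1)b\delta\le2m^2b\delta$. The theorem follows from Lemma 2.3. ■

**Proof of Corollary 1.9:** Apply Theorem 1.7, or Theorem 1.8 with $\theta<1/2$, taking $c=\lambda/m$ and $\delta=e^{-Km}$. In the second case set $\eta=1$ and $C=8/(1-2\theta)^2$. In either case we may assume $C\ge1$.

The asserted bound exceeds $1$ when $\tau\le\lambda/\sqrt m$. For larger $\tau$, the additive term is at most $e^{-\eta Km/2}$ once $m$ is large. This is at most $\exp(-\tau^2m/(C\lambda^2))$ whenever $\tau\le\lambda\sqrt{C\eta K/2}$.

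For $\theta\ge1/2$, take the function in Part 1 of Theorem 1.6 with $c=2\lambda/(bm)$, and multiply it by $b/2$. It is weakly difference-bounded by $(b,\lambda/m,0)$, and $|X-\mu|=b/2$ with probability tending to $1$. ■

## 6 The case when $\lambda=0$

The invariant in Section 3 is an integer which performs a recurrent walk. We now replace it by a vertex of a tree, on which the walk is transient.

**Proof of Theorem 1.10:** Let $H$ be the Heawood graph if $r=1$, and the Tutte–Coxeter graph if $r=2$. These graphs have $14$ and $30$ vertices. Each is $3$-regular and bipartite, with diameter $r+2$ and girth $2(r+2)$. Let $\xi$ be simple random walk on $H$ from a fixed vertex $o$, and let $\Omega_k$ be the side of the bipartition occupied at time $k$.

For $r=1$, any two vertices on the same side have a common neighbor. So $\theta_1\le2/3$.

For $r=2$, distinct vertices $x,x'$ on the same side are at distance $2$ or $4$. At distance $2$, the three neighbors of their common neighbor can each be reached in two steps from both. At distance $4$, there is a shortest path from $x$ through each of the three neighbors of $x'$. The three midpoints are distinct, because $H$ has no $4$-cycle. In both cases $P^2(x,\cdot)$ and $P^2(x',\cdot)$ overlap in mass at least $3/9$, so $\theta_2\le2/3$.

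Lift each possible trajectory $\omega$ to a walk $\tilde\omega$ from the root of the universal cover of $H$, which is the $3$-regular tree. Suppose that two possible trajectories differ in at most $r$ coordinates. A maximal run of differing coordinates which ends before time $m$ gives a closed walk in $H$ of length at most $2(r+1)$. This is less than the girth, so the closed walk lifts to a closed walk. Hence the two lifts agree wherever the trajectories agree, and elsewhere they are at distance at most $2r\le4$.

Define $f$ on the tree to be the depth on the first branch at the root, minus the depth on the second branch, and $0$ elsewhere. This function is $1$-Lipschitz. The lifted walk $\tilde\xi$ is simple random walk on the tree, so the law of the process $f(\tilde\xi_k)$ is symmetric under negation. The depth of $\tilde\xi_k$ stochastically dominates a sum of $k$ independent signs of mean $1/3$. By Hoeffding's inequality, for $u\ge0$,
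$$\Pr\big(\operatorname{depth}(\tilde\xi_k)\le k/3-u\big)\le\exp\left(-\frac{u^2}{2k}\right).\tag{13}$$

*Proof of Part 1:* Let $X(\omega)$ be the sign of $f(\tilde\omega_m)$, and let $G$ consist of the possible trajectories whose lifts end at depth at least $5$. By (13), $\Pr(\xi\notin G)\le e^{-m/20}$ for large $m$. Changing at most $r$ coordinates of a trajectory in $G$ to get another possible trajectory cannot move the endpoint out of its branch. So Lemma 2.2 applies with $c=0$. The three branches are equally likely. □

*Proof of Part 2:* Let $S(\omega)=\sum_kf(\tilde\omega_k)$. If two possible trajectories differ in at most $r$ coordinates, their values of $S$ differ by at most $8$. Let $X$ be $cS/8$ truncated to $[-1,1]$, and apply Lemma 2.2 with $\delta=0$. By symmetry, $\mu=0$.

By (13), with probability tending to $1$ the depth of $\tilde\xi_k$ is at least $k/4$ for all $m/10\le k\le m$. The walk then stays in one branch throughout this interval. If that branch is the first or the second, then, for large $m$,
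$$|S|\ge\sum_{m/10\le k\le m}\frac k4-\sum_{k<m/10}k\ge\frac{m^2}{10}.$$
Since $cm^2\to\infty$, this gives $|X|=1$ with probability at least $2/3-o(1)$. □

This proves the theorem. ■

No chain with $\theta_1<1$ does worse than the Heawood walk in Part 2.

**Proposition 6.1** *If $\theta_1<1$ and $X$ is weakly difference-bounded by $(b,c,0)$, then $|X-\mu|\le cm(m+1)/2$ almost surely.*

**Proof:** Any two possible neighbors occur as $(\xi,\xi^{(k)})$ with positive probability, for the appropriate $k$. Their values therefore differ by at most $c$. Given two possible trajectories, build a triangular grid on them in the confluent graph of possible transitions. Lemma 2.4 joins them by at most $m(m+1)/2$ one-coordinate changes through possible trajectories. ■

## 7 Open questions

**Question 7.1** What is the worst-case scale of fluctuation for weakly difference-bounded functions when $\delta=0$ and $1/2<\theta<2/3$?

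Our results place it between $cm^{3/2}$ and $cm^2$. Is $2/3$ a second sharp threshold, below which the scale remains $cm^{3/2}$?

**Question 7.2** How must the constants depend on $\theta$?

The graph $F$ makes the constant in Theorem 1.7 very large, and we have not tried to estimate it. In Theorem 1.5 the dependence on $1/(1-\theta_1)$ is only quadratic. Can Theorem 1.7 be proved with a polynomial constant, or with $\eta=1$?

**Question 7.3** For which values of $\theta_2$ does the strong inequality hold, with no assumption on $\theta_1$?

Part 2 of Theorem 1.6 shows that it fails at $\theta_2=1/2$. We do not know whether this value is extremal, as $\theta_1=1/2$ is for the weak inequality.
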